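# Taylor Optima from Tangent Planes: A Direct Convergence Proof for Rectifier Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Balduzzi, McWilliams and Butler-Yeoman showed that the average training error of a neural network exceeds the *Taylor optimum* by at most $O(1/\sqrt N)$ when the optimizer has $O(\sqrt N)$ regret. Their proof transfers training to a sequence of convex surrogate problems. This paper removes the transfer. One tangent-plane inequality, applied at the output of the network and averaged over rounds, yields the network, layer-wise and neuron-wise guarantees together. The second half of the paper examines the hypothesis on the optimizer. In rectifier nets, regret on the whole network already controls every layer. Neurons need a regret bound of their own, and Adam must be removed from the original list of examples.

## 1. Introduction

Rectifier networks are trained with algorithms designed for convex problems, although their losses have kinks and are not convex in the weights. Theorem 2 of Balduzzi et al. (2017) explains what such algorithms still achieve. Linearize the network around its current weights on each round and pass the result through the loss. On average, training does almost as well as the best fixed weights do on these *Taylor losses*.

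The original proof checks that the Taylor losses have the right values, that they have the right gradients, and that they are convex. It then argues that substituting them for the true losses leaves training unchanged, and applies online convex optimization to the new problem. Layers and neurons are left to the reader.

That argument is short, but ***the surrogate problem is unnecessary***. The loss is convex in the output, so it lies above its tangent plane there, and backprop is the computation that expresses this plane in terms of the weights. The resulting proof of Theorem 2 below is one displayed line followed by an average, see section A2. It treats all three scales at once and uses no lemma or cited result.

The remaining sections are not needed for that proof. Theorem 1 verifies the regret hypothesis for gradient descent, AdaGrad and mirror descent, so that these cases are also self-contained. Section 3 treats two points where the original statement needs care: the scale at which regret is assumed, and the mention of Adam.

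### 1.1. Comparison with related work

The theorem and the Taylor losses are due to Balduzzi et al. (2017), following a game-theoretic analysis in Balduzzi (2016). We know of no other proof of the general statement.

Bounding a convex loss by its tangent is the first step in Zinkevich (2003). The closest argument to ours is Lemma 2.6 of Ji & Telgarsky (2020), who note a similar step in Allen-Zhu & Li (2019). It combines convexity in the output with homogeneity to compare gradient descent on a shallow rectifier net with its linearizations, under the logistic loss. The technique is therefore not new. Our point is that the tangent step alone proves the whole theorem, without homogeneity and without reference to an update rule.

Theorem 1 is standard (Zinkevich, 2003; Beck & Teboulle, 2003; Duchi et al., 2011). Observation 1 applies to regret the identity that Du et al. (2018) use to show that gradient flow keeps layers balanced. Observation 2 drives mirror descent around a loop, a mechanism studied in general by Soleymani et al. (2026). Reddi et al. (2018) refuted the regret bound for Adam, and Heilman & Mohanty (2026) extended the refutation to all moment parameters. Observation 3 adapts their three-periodic example to Adam without projection.

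## 2. Convergence without Surrogates

### 2.1. What does the guarantee assume?

The theorem is conditional: it turns a regret bound for a first-order optimizer into a bound on training error. It applies to each training sequence, however the examples were drawn. We make two conventions explicit.

**Comparators.** Regret is measured against a set $\mathcal H$ of weights, as in section 2.2 of Balduzzi et al. (2017). The Taylor optimum is taken over the same set.

**Scales.** A **block** $S$ is any subset of the weights, such as the whole network, a layer, or the incoming weights of a neuron. The guarantee for a block assumes a regret bound on that block. This matches the layer-wise and neuronal regrets measured in the original experiments. Observation 2 shows that the statement is false if only network-wide regret is assumed.

### 2.2. Online Linear Optimization

On round $n$, a first-order optimizer holds weights $\mathbf W^n$, receives a gradient $\mathbf g^n$, and chooses $\mathbf W^{n+1}$. A subscript $S$ denotes restriction to a block. Define

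$$
R_S(\mathbf V):=\sum_{n=1}^N\big\langle \mathbf g^n_S,\ \mathbf W^n_S-\mathbf V\big\rangle .
$$

We say the optimizer has **$O(\sqrt N)$ regret on $S$**, relative to $\mathcal H_S$, if

$$
R_S(\mathbf V)\le C\sqrt N\qquad\text{for all }\mathbf V\in\mathcal H_S \tag{1}
$$

whenever the gradients are bounded and the weights have bounded diameter. The constant $C$ may depend on those bounds and on $\mathcal H_S$, but not on $N$.

The quantity $R_S$ is the ordinary regret on the linear losses $\langle\mathbf g^n_S,\cdot\rangle$. Linear functions are convex, so **the original hypothesis of $O(\sqrt N)$ regret on convex losses with bounded gradients contains (1) as a special case.**

**Theorem 1** (standard optimizers)**.** *Let $\mathcal H_S$ be a bounded set of feasible weights. Then (1) holds:*

- *on every block, for diagonal AdaGrad and for gradient descent with steps $c/\sqrt n$ or $c/\sqrt N$, either unconstrained or projected onto a box;*
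- *on any block $S$, including the whole network, that is updated by mirror descent on $\mathbf g^n_S$ with these steps and a strongly convex potential, provided the Bregman divergences $B(\mathbf V,\mathbf W^n_S)$, $\mathbf V\in\mathcal H_S$, are uniformly bounded.*

Section A1 gives the update rules and a proof.

### 2.3. The Taylor Optimum

Let $\ell(\mathbf f,y)$ be convex in $\mathbf f$. On round $n$ the network sees an example $(\mathbf x^n,y^n)$ and outputs $\mathbf f^n:=\mathbf f_{\mathbf W^n}(\mathbf x^n)$. Let $\mathbf e^n$ be the gradient, or any subgradient, of $\ell(\cdot,y^n)$ at $\mathbf f^n$.

Let $\mathbf G^n_S$ be the Jacobian of the output with respect to the weights in $S$, using whatever convention backprop adopts at kinks. Backprop returns

$$
\mathbf g^n_S=(\mathbf G^n_S)^{\top}\mathbf e^n . \tag{2}
$$

Nothing else about the architecture is used. Minibatches are covered by stacking their outputs into one vector.

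**Definition 1** (Balduzzi et al., 2017)**.** *The **Taylor loss** of block $S$ on round $n$ is*

$$
\mathfrak T^n_S(\mathbf V):=\ell\big(\mathbf f^n+\mathbf G^n_S(\mathbf V-\mathbf W^n_S),\ y^n\big).
$$

Taking $S$ to be the network, a layer or a neuron gives the three Taylor losses of the original paper.

**Theorem 2** (convergence to the Taylor optimum)**.** *For every optimizer, block $S$ and comparator $\mathbf V$,*

$$
\frac1N\sum_{n=1}^N\ell(\mathbf f^n,y^n)\ \le\ \frac1N\sum_{n=1}^N\mathfrak T^n_S(\mathbf V)+\frac{R_S(\mathbf V)}{N}. \tag{3}
$$

*Suppose further that the gradients $\mathbf g^n$ are bounded, the weights have bounded diameter, and the optimizer has $O(\sqrt N)$ regret on $S$. Then*

$$
\underbrace{\frac1N\sum_{n=1}^N\ell(\mathbf f^n,y^n)}_{\text{average training error}}
\ \le\
\underbrace{\inf_{\mathbf V\in\mathcal H_S}\ \frac1N\sum_{n=1}^N\mathfrak T^n_S(\mathbf V)}_{\text{Taylor optimum of }S}
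\ +\ \frac{C}{\sqrt N}. \tag{4}
$$

- **Network guarantee:** *take $S$ to be all the weights.*
- **Layer-wise / neuron-wise guarantee:** *take $S$ to be the weights of a layer or a neuron.*

The proof is in section A2.

**Strength of the theorem.** The conclusion is the original one, and the constant is the optimizer's own. The assumptions are slightly weaker. The loss need not be smooth, and regret is needed only on linear losses. The original theorem bounds the gradients of the Taylor losses throughout the domain, whereas we bound only $\mathbf g^n$, their gradient at the current weights.

## 3. Regret across Scales and Optimizers

This section asks when the hypothesis on the optimizer can be relaxed and when it fails. Proofs are in section A3.

### 3.1. Layers Inherit the Network's Regret

Consider the rectifier nets of the original paper. They have no biases and compute $\mathbf x_l=\rho(\mathbf W_l\mathbf x_{l-1})$ for $l<L$ and $\mathbf f=\mathbf W_L\mathbf x_{L-1}$, where $\rho(t)=\max(0,t)$.

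**Observation 1** (layer regret is network regret)**.** *In a rectifier net, for every optimizer and every layer $l$,*

$$
R_l(\mathbf V_l)=\frac1L\,R_{\mathrm{net}}(\mathbf 0,\dots,\mathbf 0,\,L\mathbf V_l,\,\mathbf 0,\dots,\mathbf 0).
$$

For example, network regret $C\sqrt N$ on the ball of radius $r$ about the origin gives every layer the guarantee (4) on the ball of radius $r/L$, with constant $C/L$. The optimizer may couple the layers arbitrarily.

### 3.2. Limits of the Guarantee

Observation 1 extends neither to neurons nor to general activations.

**Observation 2** (network regret does not control every block)**.** *Let $N=k^2$ with $k$ divisible by $4$. There is a two-weight network, trained by mirror descent with a fixed quadratic potential and step $1/\sqrt N$, whose average training error exceeds the average Taylor loss of one neuron, evaluated at its initial weight, by more than $1/4$. Gradients and weights are bounded independently of $N$. The same can happen for a layer if the activation is $\rho(t)-1$.*

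The original theorem lists Adam as an example on the strength of Theorem 4.1 in Kingma & Ba (2015), which was later refuted. No other proof can restore that example.

**Observation 3** (Adam can miss the Taylor optimum)**.** *Run Adam without projection, with steps $c/\sqrt n$ and the momentum schedule $\beta_1\lambda^{n-1}$ of Kingma & Ba. For any $c>0$, $\beta_1\in[0,1)$, $\beta_2,\lambda\in(0,1)$ and $\epsilon\ge0$, there is a training sequence for a one-weight network on which the gradients are bounded, the weight converges, and (4) fails for a comparator at distance $1$ from the limit.*

Any variant of Adam that does satisfy (1) is covered by Theorem 2.

## 4. Discussion

The Taylor guarantee rests on a single fact: the loss lies above its tangent plane at the network's output. The architecture enters only through (2), and the optimizer only through $R_S$. Keeping the two apart shortens the proof and shows what each scale requires.

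Two questions remain:

1. Observation 2 chooses the order of the data. Does network regret control individual neurons under independent sampling?
2. Does a version of Observation 1 hold for networks with biases or skip connections?

# APPENDIX

## A1. Background on regret bounds

This section proves Theorem 1. It is not used in section A2.

Write $\mathbf w^n$ and $\mathbf g^n$ for the weights and gradients of the block. Let $\mathcal K$ be a closed convex set. Let $\psi$ be differentiable at the iterates and, after rescaling, $1$-strongly convex on $\mathcal K$ for a norm with dual $\|\cdot\|_*$. Its Bregman divergence satisfies

$$
B(\mathbf v,\mathbf w):=\psi(\mathbf v)-\psi(\mathbf w)-\langle\nabla\psi(\mathbf w),\mathbf v-\mathbf w\rangle\ \ge\ \tfrac12\|\mathbf v-\mathbf w\|^2 .
$$

Mirror descent with nonincreasing steps $\eta_n>0$ sets

$$
\mathbf w^{n+1}=\operatorname*{argmin}_{\mathbf w\in\mathcal K}\ \big\{\eta_n\langle\mathbf g^n,\mathbf w\rangle+B(\mathbf w,\mathbf w^n)\big\}.
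$$

*Proof of Theorem 1.* Fix $\mathbf V\in\mathcal H_S\subseteq\mathcal K$, put $b_n:=B(\mathbf V,\mathbf w^n)$, and suppose $b_n\le\Delta$ for $n\le N$. Optimality of $\mathbf w^{n+1}$ and Young's inequality give, respectively,

$$
\begin{aligned}
\eta_n\langle\mathbf g^n,\mathbf w^{n+1}-\mathbf V\rangle
&\le\langle\nabla\psi(\mathbf w^{n+1})-\nabla\psi(\mathbf w^n),\mathbf V-\mathbf w^{n+1}\rangle
=b_n-b_{n+1}-B(\mathbf w^{n+1},\mathbf w^n),\\
\eta_n\langle\mathbf g^n,\mathbf w^n-\mathbf w^{n+1}\rangle
&\le\tfrac12\eta_n^2\|\mathbf g^n\|_*^2+B(\mathbf w^{n+1},\mathbf w^n).
\end{aligned}
$$

Add the two lines, divide by $\eta_n$ and sum. With $1/\eta_0:=0$, and discarding $-b_{N+1}/\eta_N\le0$,

$$
R_S(\mathbf V)\le\sum_{n=1}^N b_n\Big(\frac1{\eta_n}-\frac1{\eta_{n-1}}\Big)+\frac12\sum_{n=1}^N\eta_n\|\mathbf g^n\|_*^2
\le\frac{\Delta}{\eta_N}+\frac12\sum_{n=1}^N\eta_n\|\mathbf g^n\|_*^2. \tag{5}
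$$

**Mirror descent.** If $\|\mathbf g^n\|_*\le M$ and $\eta_n$ is $c/\sqrt n$ or $c/\sqrt N$, then (5) is at most $(\Delta/c+cM^2)\sqrt N$.

**Gradient descent.** Each coordinate runs mirror descent on an interval, possibly all of $\mathbb R$, with $\psi(w)=w^2/2$. We may take $\Delta=D^2/2$, where $D$ bounds the distance from comparators to iterates. Since $R_S$ is the sum of the regrets of the coordinates in $S$, (1) holds on every block.

**AdaGrad.** Each coordinate does the same with $\eta_n=c/(\epsilon+\sigma_n)$, where $\epsilon\ge0$ and $\sigma_n^2=\sum_{m\le n}(g^m)^2$. Rounds with $\sigma_n=0$ contribute nothing and are skipped. On the others,

$$
\frac{(g^n)^2}{\sigma_n}=\frac{\sigma_n^2-\sigma_{n-1}^2}{\sigma_n}\le2(\sigma_n-\sigma_{n-1}).
$$

Hence (5) is at most $D^2(\epsilon+\sigma_N)/(2c)+c\,\sigma_N$. Use $\sigma_N\le M\sqrt N$ and sum over the coordinates in $S$. □

## A2. Proof of Theorem 2

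*Proof.* The convex function $\ell(\cdot,y^n)$ lies above its tangent plane at $\mathbf f^n$. Together with (2), this gives

$$
\mathfrak T^n_S(\mathbf V)\ \ge\ \ell(\mathbf f^n,y^n)+\big\langle\mathbf e^n,\ \mathbf G^n_S(\mathbf V-\mathbf W^n_S)\big\rangle\ =\ \ell(\mathbf f^n,y^n)-\big\langle\mathbf g^n_S,\ \mathbf W^n_S-\mathbf V\big\rangle .
$$

Averaging over $n$ gives (3). Inserting the hypothesis (1) and taking the infimum over $\mathbf V\in\mathcal H_S$ gives (4). □

## A3. Proofs of the observations

**Proof of observation 1.**

*Proof.* Fix a round. Let $\mathbf D_j$ be the diagonal matrix of rectifier slopes that backprop uses in layer $j$. Since $\rho(t)=\rho'(t)\,t$ whatever value is assigned to $\rho'(0)$, we have $\mathbf x_j=\mathbf D_j\mathbf W_j\mathbf x_{j-1}$. The Jacobian $\mathbf G_l$ is the linear map

$$
\mathbf U\ \mapsto\ (\mathbf W_L\mathbf D_{L-1})\cdots(\mathbf W_{l+1}\mathbf D_l)\,\mathbf U\,\mathbf x_{l-1},
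$$

where the product is empty for $l=L$. It sends $\mathbf W_l$ to the output $\mathbf f$. By (2), $\langle\mathbf g^n_l,\mathbf W^n_l\rangle=\langle\mathbf e^n,\mathbf f^n\rangle$, which does not depend on $l$. Therefore

$$
\big\langle\mathbf g^n,\ \mathbf W^n-(\mathbf 0,\dots,L\mathbf V_l,\dots,\mathbf 0)\big\rangle=L\,\langle\mathbf g^n_l,\ \mathbf W^n_l-\mathbf V_l\rangle .
$$

Sum over $n$. □

The next two proofs use the smooth convex loss $\ell(\mathbf f,\mathbf y)=\langle\mathbf f,\mathbf y\rangle$. Its Taylor losses are affine with gradient $\mathbf g^n_S$, so (3) is an equality.

**Proof of observation 2.**

*Proof.* Call the weights $(a,b)$. Take $\mathcal K=\mathbb R^2$ and $\psi(a,b)=a^2-ab+b^2$. The Hessian

$$
\mathbf A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}
$$

has eigenvalues $1$ and $3$, so Theorem 1 gives $O(\sqrt N)$ regret on the whole network.

The gradient $\mathbf g=-\mathbf A\mathbf d$ moves the weights by $\mathbf d/k$. Start at $(1,1)$ and use $\mathbf d=(1,0),(0,1),(-1,0),(0,-1)$ for $k$ rounds each. The weights travel once around the square $[1,2]^2$. On its four sides the first coordinate $g_a$ of the gradient equals $-2,\ 1,\ 2,\ -1$. The lap therefore adds

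$$
-2\sum_{j=0}^{k-1}\frac jk\ +\ k\ +\ 2\sum_{j=1}^{k}\frac jk\ +\ 0\ =\ k+2
$$

to $R_{\{a\}}(1)=\sum_n g_a^n(a^n-1)$. After $k/4$ laps, which take $N$ rounds, $R_{\{a\}}(1)>N/4$.

It remains to produce these gradients by backprop.

*Neurons.* Take one layer with two output neurons, $\mathbf f=(ax,bx)$, and present the example $x=1$, $\mathbf y=\mathbf g$.

*Layers.* Take $f=b\,(\rho(ax)-1)$, whose first layer is $a$, and present

$$
y=\frac{a\,g_a}{b}-g_b,\qquad x=\frac{g_a}{b\,y}.
$$

On each side of the square $g_a$ and $g_b$ have opposite signs, so $|y|\ge1$ and $x>0$. The rectifier is active, and backprop returns $\big(ybx,\ y(ax-1)\big)=(g_a,g_b)$. □

**Proof of observation 3.**

*Proof.* Take $f=wx$ with $x=1$, so that $g^n=y^n$. Let the labels repeat the pattern $z,-1,-1$, with $z>2$ chosen below. Starting from $m_0=v_0=0$, Adam computes

$$
m_n=g^n+\beta_1\lambda^{n-1}(m_{n-1}-g^n),\qquad v_n=\beta_2v_{n-1}+(1-\beta_2)(g^n)^2,
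$$

$$
w^{n+1}=w^n-\frac{c\,u_n}{\sqrt n},\qquad u_n=\frac{m_n/(1-\beta_1^n)}{\sqrt{v_n/(1-\beta_2^n)}+\epsilon}.
$$

Since $|m_n|\le z$, we have $m_n=g^n+O(\lambda^n)$. If the label $z$ last appeared on round $n-j$, with $j\in\{0,1,2\}$, then summing a geometric series gives

$$
v_n=\nu_j+O(\beta_2^n),\qquad \nu_j:=1+\frac{(z^2-1)\,\beta_2^{\,j}}{1+\beta_2+\beta_2^2}.
$$

So $u_n$ differs by a summable error from a three-periodic sequence whose sum over a period is

$$
\Phi(z)=\frac{z}{\sqrt{\nu_0}+\epsilon}-\frac1{\sqrt{\nu_1}+\epsilon}-\frac1{\sqrt{\nu_2}+\epsilon}.
$$

We have $\Phi(2)<0$ because $\nu_0>\nu_1>\nu_2$. As $z\to\infty$, $\Phi(z)\to(1+\beta_2+\beta_2^2)^{1/2}>0$. By continuity we may choose $z>2$ with $\Phi(z)=0$.

The partial sums of $u_n$ are then bounded, so $w^n$ converges to some $w^\infty$ by Dirichlet's test. For $V=w^\infty-1$,

$$
\frac{R_{\mathrm{net}}(V)}N=\frac1N\sum_{n=1}^N y^n\,(w^n-w^\infty+1)\ \longrightarrow\ \frac{z-2}{3}>0 .
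$$

Since (3) is an equality, (4) fails. □

## A4. Comparison with the original proof

The table lists the steps that each proof takes from the same hypotheses.

| Step | Balduzzi et al. (2017) | Section A2 |
|---|---|---|
| Use convexity of $\ell$ | to prove that $\mathfrak T^n$ is convex | as one tangent inequality |
| Match the values of the Taylor and true losses | separate step | contained in that inequality |
| Differentiate the Taylor loss | needed | not needed |
| Substitute the Taylor losses into training | needed | not needed |
| Apply the regret hypothesis | to nonlinear convex losses | to linear losses only |
| Treat layers and neurons | by analogy | same line |

The saving persists when the optimizer's analysis is written out. The usual regret proofs begin by replacing each convex loss with its tangent. The original route thus builds convex functions of the weights and then linearizes them, whereas section A2 goes directly to the linear bound.

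For example, for gradient descent with constant step $\eta$, the entire argument from first principles is

$$
\ell(\mathbf f^n,y^n)-\mathfrak T^n_S(\mathbf V)\ \le\ \langle\mathbf g^n_S,\mathbf W^n_S-\mathbf V\rangle
\ =\ \frac{\|\mathbf W^n_S-\mathbf V\|_2^2-\|\mathbf W^{n+1}_S-\mathbf V\|_2^2}{2\eta}+\frac\eta2\|\mathbf g^n_S\|_2^2 .
$$

With $\eta=1/\sqrt N$ and $\|\mathbf g^n_S\|_2\le M$, the right-hand side averages to at most $\big(\|\mathbf W^1_S-\mathbf V\|_2^2+M^2\big)/(2\sqrt N)$ at every scale.
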